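# Safe Policy Improvement at the Percentile Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the percentile criterion for Safe Policy Improvement (SPI) in Batch Reinforcement Learning: maximize the posterior mean performance, subject to doing nearly as well as a baseline with high posterior probability. The criterion is non-convex and NP-hard for general posteriors, so it is usually replaced with a conservative surrogate. We show that, for the standard Dirichlet posterior, its global optimum can be approximated arbitrarily well. For every fixed discount factor, number of actions and accuracy, our algorithm, Urn-SPI, runs in polynomial time and competes with all history-dependent policies. It needs no lower bound on the counts, and its number of simulations is independent of the number of states. A variant, which optimizes over policies that return to the baseline after a bounded number of poorly known transitions, runs in time quasi-polynomial in the input size and the horizon. Finally, we prove that polynomial-time approximation becomes impossible, under standard complexity assumptions, if one row is not Dirichlet, if the policy must be stationary, or if the horizon or the number of actions is unbounded.

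## 1 Introduction

A policy trained on logged data often replaces a working system before it can be tested. Its designer wants as much improvement as possible, with only a small chance of making things worse. Safe Policy Improvement (SPI; Thomas et al., 2015; Petrik et al., 2016) is the study of this trade-off.

Laroche et al. (2019) express it through the *percentile criterion* of Delage & Mannor (2010). To make the search tractable, they then reformulate the criterion, and note that optimality is lost in doing so. Their algorithm, SPIBB, copies the baseline on every state-action pair with a low count. This can forgo a large gain. Suppose that a rarely tried action looks somewhat better than the baseline. Switching to it is risky in a state that every episode visits. It is safe, by the law of large numbers, if episodes are spread over many such states with independent uncertainty. The counts of that action can be the same in both cases.

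In this paper, we ask whether the original criterion can be optimized when counts are low. Section 2 answers positively with Urn-SPI, a polynomial-time approximation scheme for independent Dirichlet posteriors, at a fixed discount factor and number of actions. To our knowledge, it is the first such scheme that allows uncertain transitions with arbitrary counts. The same section gives a variant for long horizons and compares both with earlier work.

Section 3 then proves four lower bounds, one for each assumption, and Section 4 concludes. The appendix contains the proofs. Our guarantees are Bayesian, like the criterion itself. The constants in the running times are enormous, so the results settle a question of complexity and do not provide a practical solver.

## 2 SPI with Urn Sampling

An MDP $M$ has finite state and action sets $\mathcal X$ and $\mathcal A$, an initial state $x_0$, a known reward $R(x,a,x')\in[0,1]$, transitions $P$ and a discount factor $\gamma\in(0,1)$. The available actions may depend on the state. We call $P(\cdot|x,a)$ the *row* of the pair $(x,a)$.

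Let $\Pi$ be the set of all randomized history-dependent policies, and $\pi_b$ a stationary baseline. Performance and improvement are

$$\rho(\pi,M)=(1-\gamma)\,\mathbb E_{\pi,M}\sum_{t\ge0}\gamma^tR_t,\qquad \Delta_\pi=\rho(\pi,M)-\rho(\pi_b,M).$$

All inputs are rational, and $n$ is their total length in bits.

### 2.1 Percentile criterion and Dirichlet posteriors

Under the posterior, the rows are independent, and the row of $e=(x,a)$ is Dirichlet with parameters $\alpha(e,y)\ge0$, $y\in\mathcal X$. These are prior weights plus dataset counts. We assume only that the *mass* $\alpha(e)=\sum_y\alpha(e,y)$ is positive. The mean row is $\nu_e=\alpha(e,\cdot)/\alpha(e)$.

For $\zeta\ge0$, $\delta\in[0,1]$ and a class $\Pi'\subseteq\Pi$ containing $\pi_b$, the criterion is

$$\mathrm{OPT}_{\Pi'}(\zeta,\delta)=\sup_{\pi\in\Pi'}\ \mathbb E[\Delta_\pi]\quad\text{s.t.}\quad\mathbb P(\Delta_\pi<-\zeta)\le\delta,\tag{1}$$

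where $M$ is drawn from the posterior. For stationary policies, this is Equation (1) of Laroche et al. (2019). For $\epsilon\in(0,1)$, we call $\pi$ an *$\epsilon$-solution relative to $\Pi'$* if

$$\mathbb E[\Delta_\pi]\ge\mathrm{OPT}_{\Pi'}(\zeta,\delta)-\epsilon\qquad\text{and}\qquad\mathbb P(\Delta_\pi<-\zeta-\epsilon)\le\delta+\epsilon .$$

When no class is named, it is $\Pi$. Such a solution competes, in particular, with every safe stationary policy.

### 2.2 Urn-SPI methodology

A policy can be tested against (1) by running it a bounded number of times in a bounded number of posterior samples. We call this test an *audit*. Optimizing its score is a team decision problem (Radner, 1962): the runs share one payoff, but each sees only its own trajectory.

Team problems with correlated observations are hard in general. Dirichlet rows, however, produce only one kind of correlation. Successive transitions from a row $e$ follow an urn scheme (Blackwell & MacQueen, 1973). After $c$ draws, the next one is a *copy* of a uniformly chosen earlier draw with probability $c/(\alpha(e)+c)$. Otherwise it is a *fresh* draw from $\nu_e$.

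We represent the fresh draws by independent *seeds*. Each decision then sees a subset of the seeds, and we can eliminate decisions one at a time. A decision is replaced by a best response to short *hints*, which say what the other decisions would do on a sample of the unseen seeds. A hint needs only the seeds that two decisions have in common. Hints are themselves decisions and are eliminated in turn, until none is left.

### 2.3 Urn-SPI

> **Algorithm 1: Urn-SPI**
>
> **Input:** posterior parameters $\alpha$, reward $R$, baseline $\pi_b$, and $\gamma,\zeta,\delta,\epsilon$.
>
> 1. Write the audit (Appendix A.1) as a team game with independent seeds (Appendix A.3).
> 2. Eliminate every decision and then every hint, storing the samples used (Appendix A.2).
> 3. Assign, once and for all, a random seed to each transition of small mean probability.
>
> **Return** the policy that looks up the seeds of its own transitions, recomputes the hints and plays the best response.

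**Theorem 1 (Approximation scheme).** *For every $\gamma$ and $\epsilon$ there is a constant $C$ such that, for every Dirichlet posterior, Urn-SPI returns an $\epsilon$-solution with probability at least $1-\epsilon$. Training the policy, and computing each of its actions, takes time*

$$\exp\big((\log_2 4|\mathcal A|)^{C}\big)\cdot\mathrm{poly}(n),$$

*where the degree of the polynomial is an absolute constant.*

The proof is in Appendix A. The first factor bounds the number of simulated audits. It depends neither on $|\mathcal X|$ nor on the counts.

For $\zeta>0$ and $\delta>\epsilon$, the safety constraint can be met without slack. Run Urn-SPI with $\delta-\epsilon$. At the start of each episode, select its policy with probability $\zeta/(\zeta+\epsilon)$ and the baseline otherwise. This multiplies $\Delta_\pi$ by that probability, which gives

$$\mathbb P(\Delta_\pi<-\zeta)\le\delta,\qquad \mathbb E[\Delta_\pi]\ge\frac{\zeta}{\zeta+\epsilon}\big(\mathrm{OPT}_\Pi(\zeta,\delta-\epsilon)-\epsilon\big).$$

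### 2.4 $\Pi_\ell$-Urn-SPI

Only poorly known transitions need seeds. As in SPIBB, let $\mathfrak B$ be the set of pairs whose mass is below a threshold $N_\wedge$. Let $\Pi_\ell$ be the set of policies that act freely until their $\ell$-th transition from a pair in $\mathfrak B$, and follow $\pi_b$ afterwards.

**Theorem 2 (Long horizons).** *For every $\ell\ge1$ and $\epsilon$ there is a constant $C$ such that the following holds for all $\gamma$, all $\mathcal A$ and all $N_\wedge\ge C/(1-\gamma)^2$. With probability at least $1-\epsilon$, $\Pi_\ell$-Urn-SPI returns an $\epsilon$-solution relative to $\Pi_\ell$. Training and computing each action take time $\exp\big((\log_2\frac{n}{1-\gamma})^C\big)$.*

The class $\Pi_\ell$ approximates every policy that seldom uses $\mathfrak B$. If the posterior expected discounted number of visits to $\mathfrak B$ is $\lambda$, handing over after $\ell$ visits changes the performance by at most $\lambda/\ell$ in mean absolute value.

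### 2.5 Other related works

Delage & Mannor (2010) prove NP-hardness for general uncertainty. For Dirichlet transitions, their approximation guarantee improves with the smallest count. Petrik & Russel (2019), Behzadian et al. (2021) and Lobo et al. (2023) optimize lower bounds on the percentile. The finite-sample loss bound of the last paper depends on the largest posterior spread of a one-step return, which need not be small when a pair is rare. Refinements of SPIBB (Nadjahi et al., 2019; Wienhöft et al., 2023) address safety and do not establish optimality for (1). In Theorem 1, the error is reduced by computation alone, with the dataset fixed.

The closest positive result is due to Chen & Bowling (2012). For a fixed horizon and arbitrary uncertainty, they optimize quantile averages with non-increasing weights, such as CVaR. These objectives are concave and exclude the percentile itself (see Ghavamzadeh et al., 2015). Benyamine et al. (2026) show that value-at-risk over models admits no dynamic programming equation on state values. Kearns et al. (2002) obtain planning time independent of $|\mathcal X|$ for the expected return.

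Our elimination step adapts exhaustive sampling for dense problems (Arora et al., 1999) and free games (Aaronson et al., 2014). Karpinski & Markó (2015) prove related sampling results for variables indexed by tuples. Our contribution is to show that Dirichlet posteriors have this structure, and to handle sequential decisions with private randomness.

## 3 Limits of Tractability

In this section, a *solver* is a randomized algorithm that returns an $\epsilon$-solution with probability at least $2/3$. Its time bound covers both training and computing actions. The proofs are in Appendix B.

### 3.1 Must the posterior be Dirichlet?

Independence of the rows is not enough, because other distributions can correlate two runs that share no draw.

**Theorem 3 (Other posteriors).** *Fix $\gamma$, and allow one row to have an arbitrary finitely supported distribution, independent of the other rows. For some $\epsilon>0$, there is no polynomial-time solver unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with seven actions.*

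### 3.2 Must the policy have memory?

Urn-SPI competes with the best stationary policy, but a stationary policy that does so is hard to find. The reduction is in the spirit of the one for robust baseline regret in Petrik et al. (2016).

**Theorem 4 (Stationary policies).** *Fix $\gamma$. For some $\epsilon>0$, no polynomial-time algorithm returns a stationary $\epsilon$-solution relative to the stationary policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with Dirichlet rows and three actions.*

### 3.3 Can the time be polynomial in the number of actions?

The quasi-polynomial dependence on $|\mathcal A|$ in Theorem 1 cannot be made polynomial under the randomized Exponential Time Hypothesis.

**Theorem 5 (Many actions).** *Fix $\gamma$. For some $\epsilon>0$, a polynomial-time solver for Dirichlet rows and arbitrary $\mathcal A$ would decide 3SAT formulas of size $N$ in randomized time $2^{\widetilde O(\sqrt N)}$.*

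### 3.4 Can the time be polynomial in the horizon?

It cannot, even without the safety constraint.

**Theorem 6 (Unbounded horizon).** *For some $\epsilon>0$, no solver runs in time polynomial in $n$ and $1/(1-\gamma)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with Dirichlet rows, two actions and $\zeta=1$.*

## 4 Conclusion and Future Work

The percentile criterion for SPI has a polynomial-time approximation scheme when the posterior is Dirichlet, the policy may have memory, and the discount factor and number of actions are fixed. Under standard complexity assumptions, none of these four conditions can simply be dropped. No condition on the amount of data is needed. Our constants are towers of exponentials of bounded height in the horizon and $1/\epsilon$. Reducing them is the main open problem.

## A Urn-SPI Theory Complements

### A.1 The audit

Set

$$\eta=\epsilon/11,\qquad H=\Big\lceil\frac{\ln(1/\eta)}{1-\gamma}\Big\rceil,\qquad k=\lceil\eta^{-3}\rceil .$$

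A *run* is a trajectory of $H$ steps. Its *rounded return* is the sum of the terms $(1-\gamma)\gamma^tR_t$, $t<H$, each rounded down to a multiple of $\eta/H$. It underestimates the full return by at most $2\eta$.

The audit of $\pi$ draws independent models $M_0,\dots,M_k$ from the posterior. In each, it performs $k$ independent runs of $\pi$ and $k$ of $\pi_b$. Let $\widehat\Delta_i$ be the difference of their average rounded returns in $M_i$. Let $\hat q$ be the fraction of $i\in\{1,\dots,k\}$ with $\widehat\Delta_i<-\zeta-3\eta$. The *score* is

$$\mathbf 1\{\hat q\le\delta+2\eta\}\cdot\frac{2+\widehat\Delta_0}{3}\in[0,1],$$

and $J(\pi)$ denotes its expectation.

**Lemma 1 (From scores to solutions).** *If $\pi_b\in\Pi'$ and $J(\hat\pi)\ge\sup_{\Pi'}J-\eta$, then $\hat\pi$ is an $\epsilon$-solution relative to $\Pi'$.*

*Proof.* Given $M_i$, the estimate $\widehat\Delta_i$ has bias at most $2\eta$ and variance at most $1/(2k)$. Chebyshev's inequality gives, for every policy,

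$$\mathbb P\big(|\widehat\Delta_i-\Delta_\pi(M_i)|>3\eta\big)\le\eta,\qquad\mathbb P\big(|\hat q-\mathbb E\hat q|>\eta\big)\le\eta.\tag{2}$$

If $\pi$ is feasible for (1), then $\mathbb E\hat q\le\delta+\eta$, so the indicator equals one with probability at least $1-\eta$. Hence $J(\pi)\ge(2+\mathbb E\Delta_\pi)/3-2\eta$, and

$$J(\hat\pi)\ge(2+\mathrm{OPT}_{\Pi'})/3-3\eta .$$

Since $J(\hat\pi)\le(2+\mathbb E\Delta_{\hat\pi}+2\eta)/3$, we obtain $\mathbb E\Delta_{\hat\pi}\ge\mathrm{OPT}_{\Pi'}-11\eta$.

The baseline is feasible, so $\mathrm{OPT}_{\Pi'}\ge0$. The indicator for $\hat\pi$ therefore equals one with probability at least $2/3-3\eta>\eta$. By (2), $\mathbb E\hat q\le\delta+3\eta$, and then $\mathbb P(\Delta_{\hat\pi}<-\zeta-6\eta)\le\delta+4\eta$. ∎

### A.2 Team games with independent seeds

A *team game* has four components.

- Independent, finite-valued seeds $u=(u_0,\dots,u_B)$ that can be sampled.
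- A forest $V$. Each node $v$ has a finite outcome set $\Sigma_v$ and a *view* $I_v\subseteq\{1,\dots,B\}$ that contains the view of its parent.
- Nonempty compact sets $\mathcal K_v(u_{I_v},s_{<v})$ of distributions on $\Sigma_v$, where $s_{<v}$ lists the outcomes of the strict ancestors of $v$. A deterministic oracle maximizes linear functions over these sets.
- An oracle for a payoff $\Phi(u,s)\in[0,1]$ that is *path-additive*. This means that it is a sum of terms, each depending on $u$ and, in each tree, only on the outcomes along one path from the root.

A *strategy* selects an element of $\mathcal K_v(u_{I_v},s_{<v})$ for every $v$, $u_{I_v}$ and $s_{<v}$. Outcomes are drawn from the roots down, with independent randomness at each node. The *value* of the strategy is $\mathbb E\,\Phi(u,s)$. A *free node* is an isolated node whose set $\mathcal K_v$ consists of all point masses.

**Lemma 2 (Elimination).** *For all $|V|$, $B$ and $\theta\in(0,1)$ there is a constant $C$ with the following property. Let $L=2+\sum_v\log_2|\Sigma_v|$. A randomized algorithm returns a strategy whose expected value is within $\theta$ of the optimum. Building this strategy, and evaluating it at a node, takes at most $\exp(L^C)$ operations, samples and oracle calls.*

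*Proof.* Put $r=|V|+2^B$ and $\theta_0=\theta/r$.

**Removing a leaf.** Let $v$ be a leaf, $I=I_v$, and $W$ the set of nodes in the other trees. Draw $S=\lceil2\ln(2|\Sigma_v|)/\theta_0^2\rceil$ independent copies $u^1,\dots,u^S$ of $u$. Write $u[j]$ for the vector equal to $u$ on $I$ and to $u^j$ elsewhere.

Delete $v$. For each $w\in W$ and $j\le S$, add a free node, called a hint, with view $I\cap I_w$ and outcome $h^j_w\in\Sigma_w$. For $c\in\Sigma_v$, define

$$\widehat Q(c)=\frac1S\sum_{j=1}^S\Phi\big(u[j];\ s_{<v},\ s_v=c,\ s_W=h^j\big).$$

In this formula, the remaining nodes of the tree of $v$ take fixed default outcomes. Let $\hat p$ be the oracle's maximizer of $\langle p,\widehat Q\rangle$ over $\mathcal K_v(u_I,s_{<v})$. The payoff of the new game is

$$\Phi'(u,s,h)=\sum_c\hat p(c)\,\Phi(u;\ s,\ s_v=c).$$

It is path-additive. Terms that did not involve $v$ are unchanged. Within the tree of $v$, the other terms now depend only on $s_{<v}$, and each hint is a tree of its own.

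**Lifting a strategy.** Every strategy of the new game gives one of the old game with the same value. The hints are deterministic functions of $u_I$, so $v$ can compute them and play $\hat p$. This holds whether or not the hints describe the other nodes accurately.

**Bounding the loss.** Take an optimal strategy of the old game, and realize its draws with independent variables $\xi$, one per node. Views grow along paths, so each outcome is a function $s_w(u_{I_w},\xi)$. Draw independent copies $\xi^1,\dots,\xi^S$. Keep the old strategy on the remaining nodes, and set

$$h^j_w=s_w\big(u[j]_{I_w},\xi^j\big).$$

Once the copies are fixed, this depends only on $u_{I\cap I_w}$. It is thus a valid strategy of the new game.

Now regard the copies as random and condition on $(u_I,s_{<v})$. The outcomes $s_{<v}$ depend only on $u_I$ and on the randomness of their own tree. Hence the pairs $(u[j],h^j)$ are conditionally independent copies of $(u,s_W)$. With $Q$ the conditional mean of $\widehat Q$, Hoeffding's maximal inequality gives

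$$\mathbb E\|\widehat Q-Q\|_\infty\le\sqrt{\ln(2|\Sigma_v|)/(2S)}\le\theta_0/2 .$$

By path-additivity, the terms involving $v$ involve none of the nodes set to default outcomes. So $Q(c)$ is the true conditional expected payoff of outcome $c$, up to a constant independent of $c$. The copies are independent of the actual play. Replacing the old choice $p$ with $\hat p$ therefore loses, in expectation,

$$\mathbb E\langle p-\hat p,Q\rangle\le2\,\mathbb E\|\widehat Q-Q\|_\infty\le\theta_0 .$$

The expected optimum of the new game is thus at least the old optimum minus $\theta_0$.

**Termination.** Remove the original nodes, leaves first. Only free nodes remain. Then repeatedly merge free nodes with equal views, taking the product of their outcome sets, and remove one whose view $I$ has the largest size. Its hints have views strictly contained in $I$, so each view is removed at most once.

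After at most $r$ removals in total, no node remains. Lifting the empty strategy through all the removals gives an expected loss of at most $r\theta_0=\theta$.

**Cost.** A removal replaces $L$ with at most $(S+1)L=O(L^2/\theta_0^2)$. All intermediate sizes are therefore at most $L^{C'}$, where $C'$ depends only on $r$ and $\theta$. Evaluating $\Phi'$ takes $(S+1)|\Sigma_v|$ evaluations of $\Phi$ and one maximization, which is an enumeration for a free node. Multiplying over at most $r$ removals gives $\exp(L^C)$.

To evaluate the strategy at $v$, compute the free nodes with views inside $I_v$ in reverse order of removal, and then compute $\hat p$. The same bound applies. ∎

### A.3 The audit as a team game

The audit contains $m=k(k+1)$ runs of $\pi$. Set

$$\theta=\eta\epsilon/6,\qquad D=m\ell,\qquad B=\lceil D^2/\theta\rceil .$$

Let $\mathfrak B$ be any set containing all pairs of mass below $(2mH)^2/\theta$.

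**Well-known rows.** Let $\widetilde J$ be the expected score when each row $e\notin\mathfrak B$ is fixed at $\nu_e$. The audit makes $2mH$ draws. Each draw from such a row is a copy with probability at most $\theta/(2mH)$. Therefore

$$|J(\pi)-\widetilde J(\pi)|\le\theta\quad\text{for every }\pi.\tag{3}$$

We fix these rows for the rest of this subsection.

**Legs.** A *leg* starts at a state $x$ and time $t$. It ends when the policy selects a pair in $\mathfrak B$, just before that transition is drawn, or when time $H$ is reached. Its *summary* records the selected pair (or "end"), the time, and the rounded reward collected during the leg.

Let $\mathcal K(x,t)$ be the polytope of distributions of summaries attainable from $(x,t)$. Backward induction on (state, time, rounded reward) maximizes a linear function over it in time $\mathrm{poly}(n,H,1/\eta)$. It also returns a policy for the leg.

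A *short history* lists the summaries so far and the successor drawn after each one. The probability of a full history depends on the unknown rows only through a factor determined by its short history. Given the short history, the full history therefore has a distribution independent of those rows. The same is true of the next summary, whose distribution lies in $\mathcal K(x,t)$ by convexity. For the audit, a policy in $\Pi_\ell$ is thus equivalent to a rule selecting an element of $\mathcal K(x,t)$ at each short history with fewer than $\ell$ legs.

**Seeds and symbols.** Let $u_1,\dots,u_B$ be uniform on $\{1,\dots,Q_0\}$, where $Q_0$ is a common denominator of the probabilities $\nu_e(y)$. Let $F_e$ be the quantile map with $F_e(u_b)\sim\nu_e$. We call the indices $b$ *colours*.

A transition $(e,y)$ is *common* if $\nu_e(y)\ge1/B$, and *rare* otherwise. A row has at most $B$ common successors, which we rank. A *symbol* is either a rank or a colour. At row $e$, a rank denotes the corresponding common successor, and a colour $b$ denotes $F_e(u_b)$.

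**Nodes.** Take $B$ trees. The nodes of each are the words of fewer than $\ell$ symbols, ordered by extension. The view of a node is the set of colours in its word, and its outcome is a summary.

The word, the seeds in the view and the outcomes of the ancestors determine a short history. We set $\mathcal K_v=\mathcal K(x,t)$, where $(x,t)$ is the end of this history. If the history is invalid or already finished, $\mathcal K_v$ is an arbitrary single point mass.

**Payoff.** The seed $u_0$ supplies all the auxiliary randomness in the following simulation. Assign the $m$ runs to distinct, uniformly random trees, and process them one after another. Each run starts at its root and reads the summary at its current node. If the summary selects a pair $e$, the urn of $e$ in that run's model decides between two cases.

- A copy repeats the symbol of the copied draw.
- A fresh draw takes a uniformly random colour $b$ not yet used in the audit, and sets $y=F_e(u_b)$. Its symbol is the rank of $y$ if $(e,y)$ is common, and $b$ otherwise.

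The run appends the symbol to its word. It continues until time $H$ or until it has made $\ell$ such draws.

After all $m$ runs are processed, complete them with $\pi_b$ and perform the baseline runs. These continue the same urns, with fresh draws supplied by $u_0$. The payoff $\Phi$ is the resulting score, or zero if the summaries read are malformed.

For fixed $u$, the simulation reads at most one path in each tree. The event that it reads a given tuple of paths depends only on the outcomes along them. Summing over tuples shows that $\Phi$ is path-additive.

**Lemma 3 (Equivalence).**

*(a) For every $\pi\in\Pi_\ell$, some strategy has value $\widetilde J(\pi)$.*

*(b) Every strategy $\sigma$ yields a random policy $\pi_\omega\in\Pi_\ell$ with $\mathbb E_\omega\widetilde J(\pi_\omega)\ge\mathrm{value}(\sigma)-3\theta$.*

*Proof.* (a) Let every tree apply the rule of $\pi$ to the short history at each node. At a fresh draw, all the nodes read so far have only used colours in their views. The new seed is therefore independent of the past, and $y\sim\nu_e$. The simulation is exactly the urn description of the audit.

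(b) Draw a table $\omega$. Independently for each rare transition $(e,y)$ with $e\in\mathfrak B$ and $\nu_e(y)>0$, it contains a uniform colour and a uniform seed from $F_e^{-1}(y)$. The table is drawn once and is part of the policy.

In each episode, $\pi_\omega$ selects a uniform tree and plays the legs prescribed by $\sigma$. After a common transition, it appends the rank to its word. After a rare one, it appends the colour found in the table and uses the associated seed. It hands over to $\pi_b$ after $\ell$ transitions from $\mathfrak B$, at time $H$, or if two different transitions of the episode have the same colour. Thus $\pi_\omega\in\Pi_\ell$.

Generate $\omega$ during the audit, as it is needed. Give each fresh draw of the controlled parts of the runs an independent uniform colour and a uniform seed $u$, and put $y=F_e(u)$. If $(e,y)$ is rare and new, record this colour and seed in the table. Given $y$, they have the required distribution.

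This experiment can be coupled with the game until one of three events occurs:

- Two runs select the same tree. This has probability at most $m^2/B$.
- Two fresh draws receive the same colour. There are at most $D$ of them, so this has probability at most $D^2/B$.
- A fresh draw produces a rare transition already in the table. Each rare transition has probability below $1/B$, so this has probability at most $D^2/B$.

Each bound is at most $\theta$, and scores lie in $[0,1]$. ∎

### A.4 Proofs of Theorems 1 and 2

Apply Lemma 2 to the game, and convert its strategy into a policy $\hat\pi$ with Lemma 3(b). Write $J^*=\sup_{\Pi_\ell}J$. Lemmas 2 and 3, with two applications of (3), give

$$\mathbb E\,J(\hat\pi)\ge J^*-6\theta=J^*-\eta\epsilon .$$

Since $\hat\pi\in\Pi_\ell$, the difference $J^*-J(\hat\pi)$ is nonnegative. By Markov's inequality, it is at most $\eta$ with probability at least $1-\epsilon$. On this event, Lemma 1 applies to the returned policy, with its samples and table fixed.

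*Proof of Theorem 1.* Let $\mathfrak B$ contain all pairs, and take $\ell=H$. The score depends only on the first $H$ steps, so $J^*=\sup_\Pi J$. A leg is now the choice of one action, and we can take $\Sigma_v=\mathcal A$.

The numbers $|V|$ and $B$ depend only on $\gamma$ and $\epsilon$, and $L=2+|V|\log_2|\mathcal A|$. Drawing $\omega$, sampling a seed and making an oracle call each take time $\mathrm{poly}(n)$, up to a factor depending on $\gamma$ and $\epsilon$. Lemma 2 gives the bound. ∎

*Proof of Theorem 2.* For $C$ large enough, $N_\wedge\ge(2mH)^2/\theta$. The numbers $|V|$ and $B$ depend only on $\ell$ and $\epsilon$. There are $\mathrm{poly}(n,H,1/\eta)$ summaries, so $L=O_{\ell,\epsilon}(\log\frac n{1-\gamma})$. The oracles run in time polynomial in $H$ and the length of their input. Lemma 2 gives the bound. ∎

## B Proofs of the Lower Bounds

### B.1 Hard problems and conventions

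We use three published results.

- **Gap 3SAT** (Håstad, 2001). For formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable ones from those where every assignment violates at least $1/9$ of the clauses.
- **Free games** (Aaronson et al., 2014). Two players receive independent uniform questions $i$ and $j$. They answer $y(i)$ and $z(j)$, and win if $(y,z)\in\mathcal R_{ij}$. For some $c>0$, 3SAT of size $N$ reduces in time $2^{\widetilde O(\sqrt N)}$ to distinguishing games of value $1$ from games of value at most $1-c$.
- **Gap Hamiltonicity** (Papadimitriou & Yannakakis, 1993, with the PCP theorem; see Karger et al., 1997). For some $c>0$, it is NP-hard to distinguish Hamiltonian graphs on $m$ vertices from graphs that cannot be covered by fewer than $cm$ vertex-disjoint paths. This is the gap version of the travelling salesman problem with distances one and two.

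The posterior mean of a returned policy can be estimated by simulation. It therefore suffices to create a constant gap in the mean attained by $\epsilon$-solutions.

For Theorems 3–5, we pad the MDP so that it is layered, has bounded depth, and ends in an absorbing state without reward. After rescaling rewards, performance is a constant multiple of the undiscounted expected total reward. We work in the latter units.

For Theorems 3 and 5, we use two idealized kinds of row. A *known* row equals $\nu_e$. A *frozen* row is a point mass at a random $Y\sim\nu_e$. Dirichlet rows approximate both kinds. Indeed, $\mathbb E\|P-\nu_e\|_1\le\sqrt{|\mathcal X|/\alpha(e)}$, and for $Y\sim P$ the urn gives $\mathbb E[1-P(Y)]\le\alpha(e)$. With polynomially large or small masses, all performances change by $o(1)$ with probability $1-o(1)$. The constant gaps below absorb these errors. A *lottery* is a frozen row that pays either $1$ or $0$.

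**Lemma 4 (From quantiles to SPI).** *Consider a gadget whose performance $Z\in[0,1]$ has posterior mean $\mu>0$ under every policy. Let $\mu$, $0<\sigma<t\le1$ and $p>p'$ be constants. For small enough $\epsilon$, a solver distinguishes the following cases:*

- *some policy has $\mathbb P(Z\ge t)\ge p$;*
- *every policy has $\mathbb P(Z\ge t-\sigma)\le p'$.*

*Proof.* Add an initial choice between entering the gadget and taking the baseline action. The latter leads to an independent frozen row that pays $t$ with probability $b=\mu/2$, and $0$ otherwise. A policy entering with probability $d$ has mean improvement $d(\mu-bt)$.

Take $\zeta=\sigma/4$ and $\delta=b\big(1-\frac{p+p'}2\big)$. In the first case, some policy with $d=1$ has $\mathbb P(\Delta<0)\le b(1-p)<\delta$. In the second, every policy with $d\ge1/2$ has $\mathbb P(\Delta<-\sigma/2)\ge b(1-p')>\delta$. The mean of an $\epsilon$-solution is therefore at least $\mu-bt-\epsilon$ in the first case, and below $(\mu-bt)/2$ in the second. ∎

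### B.2 Proof of Theorem 3

Given a formula, create one fair lottery for each literal. The non-Dirichlet row is uniform on two states: a uniformly random clause, and a uniformly random variable of that clause.

At a variable, the agent chooses a value and moves to the corresponding lottery. At a clause, it chooses one of the seven satisfying assignments. A known uniform row then sends it to one of the three corresponding lotteries. Thus $\mu=1/2$.

Playing a satisfying assignment of the formula uses only three lotteries in each model. Hence $\mathbb P(Z=1)=1/8$.

In the unsatisfiable case, consider the most likely choice at each clause and variable. Each lottery belonging to these choices at the two selected states is reached with probability at least $1/42$. All of them must therefore pay if $Z\ge1-1/50$.

The choices at the variables violate at least $1/9$ of the clauses. With probability at least $1/27$, the two selected states thus disagree, and four distinct lotteries must pay. Consequently $\mathbb P(Z\ge1-1/50)\le\frac18(1-\frac1{54})$. Lemma 4 concludes the proof. ∎

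### B.3 Proof of Theorem 4

Use three $\mathrm{Dir}(1,1)$ rows, with independent uniform parameters $p,q,q'$. The initial row leads to $x_C$ with probability $p$, and to $x_V$ otherwise. Two states $T$ and $T'$ pay $1$ with probabilities $q$ and $q'$. The baseline goes from $x_C$ to $T$, and from $x_V$ to $T'$.

At $x_C$ and $x_V$, an alternative action pays $\beta=1/144$. From $x_C$ it leads to a clause, with all Dirichlet parameters equal to one. From $x_V$ it leads to a variable, with parameters equal to the numbers of occurrences. At a clause, the agent selects one of its literals. At a variable, it selects one of its two literals. At a literal, it selects $T$ or $T'$.

Given a satisfying assignment, always deviate. Select true literals at clauses and false literals at variables. Send true literals to $T$ and false ones to $T'$. This stationary policy has $\Delta=\beta$ in every model.

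Now take an unsatisfiable instance and any stationary policy. Let $d_C,d_V$ be its probabilities of deviating. Let $e_C$ be the mean probability of reaching $T'$ after deviating at $x_C$, and $e_V$ that of reaching $T$ after deviating at $x_V$. Then

$$\mathbb E[\Delta\mid p,q,q']=p\,d_C\big(\beta+e_C(q'-q)\big)+(1-p)\,d_V\big(\beta+e_V(q-q')\big).\tag{4}$$

Let $z_l$ be the probability of selecting $T$ at literal $l$. For each variable, declare true a literal with the larger $z_l$. Every violated clause $C$ satisfies

$$\min_{l\in C}(1-z_l)+\sum_{l\in C}\min(z_l,z_{\bar l})\ge1 .$$

Averaging over clauses gives $e_C+3e_V\ge1/9$, so $\max(e_C,e_V)\ge1/36$.

Set $\zeta=0$, $\delta=\epsilon$ and $\lambda=\beta/8$. The event $\{p>1-\lambda,\ q>1-\lambda,\ q'<\lambda\}$ has probability $\lambda^3$. By (4), the mean improvement on it is at most $\beta-d_Ce_C+4\lambda$. For an $\epsilon$-solution, this mean is at least $-\epsilon-2\epsilon/\lambda^3$. Hence $d_Ce_C\le2\beta$ for small $\epsilon$. Symmetrically, $d_Ve_V\le2\beta$.

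One of $d_C,d_V$ is therefore at most $72\beta=1/2$. The mean improvement is $\beta(d_C+d_V)/2\le3\beta/4$, against $\beta$ in the satisfiable case. ∎

### B.4 Proof of Theorem 5

Take a free game. By duplicating questions, assume that the number of questions $i$ tends to infinity. Assume also that every $j$ has some winning triple $(i,y,z)$, since otherwise the value is clearly below one. Put $\sigma=1/100$ and $\vartheta=c\sigma^3/2$.

Create a *left* lottery for each $(i,y)$ and a *right* lottery for each $(j,z)$, all paying with probability $\vartheta$. Two frozen rows reveal $i$ and $j$. Known rows send the agent to the first with probability $2/3$, and to the second otherwise. After the first, it is sent on to the second with probability $1/2$. Episodes thus fall into three groups of probability $1/3$: those that see only $i$, both questions, or only $j$.

An agent that stops after $i$ chooses $y$ and moves to the lottery $(i,y)$. An agent that sees $j$ chooses a triple $(i',y,z)$ with $(y,z)\in\mathcal R_{i'j}$. A known row sends it to $(i',y)$ or $(j,z)$, with probability $1/2$ each.

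Given $(i,j)$, we have $Z=\sum_lw_lX_l$, where $w_l$ is the probability of reaching lottery $l$ and the $X_l$ are independent Bernoulli$(\vartheta)$ variables. Left lotteries have total weight $2/3$, right lotteries have total weight $1/3$, and $\mu=\vartheta$.

If the game has value one, play its winning answers, with $i'=i$ whenever $i$ is known. Two lotteries then have total weight at least $1/2+1/3$. Hence $\mathbb P(Z\ge5/6)\ge\vartheta^2$.

Suppose that the value is at most $1-c$. By Markov's inequality, outside an event of probability $o(1)$, the group seeing only $j$ puts weight at most $\sigma$ on left lotteries with the true index $i$. Outside that event, there are two cases.

*Two lotteries have total weight at least $5/6-2\sigma$.* One must be left and one right. A left lottery with a wrong index has weight at most $1/3$, so they are $(i,y)$ and $(j,z)$ for some $y,z$. Their total weight is at most

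$$\tfrac13p_1+\tfrac16(p_2+p_3+p_4)+\sigma .$$

Here $p_1$ is the probability that the first group chooses $y$. The numbers $p_2$ and $p_3$ are the probabilities that the second group chooses $(i,y)$ and $z$, and $p_4$ is the probability that the third group chooses $z$.

Each of the four is therefore at least $1-18\sigma>1/2$. Since $p_2+p_3>1$, the triple $(i,y,z)$ is available, so $(y,z)\in\mathcal R_{ij}$. Moreover, $y$ and $z$ are majority answers determined by $i$ alone and by $j$ alone. This case thus has probability at most $1-c$. Both weights are at least $1/3-3\sigma$, so $Z\ge5/6-\sigma$ requires both lotteries to pay.

*No two lotteries have that weight.* If $Z\ge5/6-\sigma$, the paying lotteries retain weight at least $\sigma$ after any two are removed. The sum of $w_lw_{l'}w_{l''}X_lX_{l'}X_{l''}$ over ordered distinct triples is then at least $\sigma^3$. Its expectation is at most $\vartheta^3$, so this has conditional probability at most $\vartheta^3/\sigma^3$.

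Together,

$$\mathbb P(Z\ge5/6-\sigma)\le(1-c)\vartheta^2+\vartheta^3/\sigma^3+o(1)\le(1-c/3)\vartheta^2 .$$

The MDP has size polynomial in that of the game, and Lemma 4 concludes the proof. ∎

### B.5 Proof of Theorem 6

Take a graph on $m$ vertices, none of them isolated. Each vertex has a Dirichlet row with parameter $1/m$ for reaching a goal and parameter $1$ for continuing. Every transition into the absorbing goal pays $1$. On continuing, the agent selects a neighbour through a deterministic binary tree, so that each move takes $d=1+\lceil\log_2m\rceil$ steps.

Set $\gamma=1-K/(dm)$ for a constant $K$, and $g=\gamma^d$. Then $g^m\to e^{-K}$. Taking $\zeta=1$ removes the safety constraint.

A deterministic policy is a walk, followed until the goal is reached. Randomized policies are mixtures of walks. After $j-1$ failures at a vertex, the urn gives success probability $1/(jm+1)$ there. Let $S_i$ be the probability that the first $i$ visits of the walk fail. Its posterior mean performance is

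$$(1-g)\sum_{i\ge1}g^{i-1}(1-S_i).\tag{5}$$

For $i\le m$, a Hamiltonian cycle gives $S_i=S_i^*:=(m/(m+1))^i\ge1/e$. A walk with $r$ repeated visits among its first $i$ has

$$S_i\ge S_i^*\Big(1+\frac1{2m+1}\Big)^{r}\ge S_i^*+\frac{r}{e(2m+1)} .$$

Deleting the repeated visits and adding the unvisited vertices gives a cover by at most $2r+1+m-i$ disjoint paths. In a negative instance, this number is at least $cm$. For large $m$ and $(1-c/2)m\le i\le m$, we get $r\ge cm/5$, and hence $S_i\ge S_i^*+c/30$.

Let $\rho^*$ be the sum (5) restricted to $i\le m$, with $S_i=S_i^*$. A Hamiltonian cycle attains at least $\rho^*$. In a negative instance, every policy attains at most

$$\rho^*-\frac c{30}\big(e^{-K(1-c/2)}-e^{-K}\big)+e^{-K}+o(1).$$

For a large enough constant $K$, this is below $\rho^*$ by a positive constant. Since $1/(1-\gamma)$ is polynomial in $m$, the theorem follows. ∎
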